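# Nested Memoryless Multipliers in Self-Tuning Tube MPC Can Require Exponentially Many Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-Tuning Tube-based Model Predictive Control (STT-MPC) propagates a polytopic tube with multipliers computed at the vertices of a shrinking parameter set. We study memoryless rules for choosing these multipliers that are *nested*, meaning that shrinking the parameter set never invalidates a tube. For continuous, positively homogeneous rules, this property is necessary for recursive feasibility on all instances. Consider $d$-dimensional plants with a common $\lambda$-contractive polytope. If $\lambda<1/\sqrt d$, a nested rule with at most $d(d+1)$ facets is feasible for small noise. Conversely, we construct plants whose contractive polytope has polynomially many facets, but for which every nested rule needs $\exp(c\lambda^2d)$ facets, whatever the tube shape and however small the noise. This locates the worst-case threshold for polynomial size up to a factor $\sqrt{\log d}$. For an explicit family we find the exact threshold: $2d+2$ facets suffice if $\lambda\le1/2$, and exponentially many are needed, along a sequence of dimensions, for each $\lambda>1/2$.

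## I. Introduction

Tube-based Model Predictive Control (MPC) enforces constraints by enclosing all possible trajectories in a sequence of sets. In the polytopic version [3], these sets have fixed facet normals, and their offsets are optimized online. The problem is a quadratic program because the multipliers certifying the set inclusions are fixed before it is solved. For a fixed parameter set, the facets of any contractive polytope suffice for feasibility under small noise.

Tranos, Russo, and Proutiere [1] combined these tubes with least-squares estimation. Their algorithm, STT-MPC, recomputes the multipliers at the vertices of each new confidence set. Their proof of recursive feasibility relies on tube inequalities that hold at the old vertices also holding at the new ones. This step can fail for their multipliers (see §VI). One may hope to restore it by choosing other multipliers and a somewhat richer tube. In this paper, we ask how rich the tube must then be in high dimension.

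**Contributions.** We allow any tube shape, and any rule that assigns multipliers to a closed-loop matrix. Both may be tailored to the plant family. We require that the step above be valid (the rule is *nested*), and that the terminal constraints be solvable at some noise level. Let $d$ be the state dimension and $\lambda$ the contraction factor.

(i) There are plant families with a $\lambda$-contractive polytope of at most $2d^7$ facets for which every nested rule needs $\exp(c\lambda^2d)$ facets (Theorem 2). This is our main result.

(ii) If $\lambda<1/\sqrt d$, then $d(d+1)$ facets always suffice. For any $\lambda<1$, $(6d/(1-\lambda))^{4d}$ facets suffice (Theorem 1). So polynomial size can be guaranteed below $1/\sqrt d$, and cannot be guaranteed when $\lambda\sqrt{d/\log d}\to\infty$.

(iii) For the plants associated with a hyperplane section of a cube, the required number of facets jumps from linear to exponential exactly at $\lambda=1/2$, along suitable dimensions (Theorem 3).

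The lower bounds concern memoryless multipliers with freely optimized offsets, which is the architecture of [1]. Remark 2 describes designs outside this class.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\oplus$ for the Minkowski sum. A *body* is a nonempty compact convex set $Y\subset\mathbb R^d$, $d\ge2$. Its support function is $\sigma_Y(c)=\max_{x\in Y}c^\top x$. A set $S$ is *symmetric* if $S=-S$, and its polar is $S^\circ=\{c:\sigma_S(c)\le1\}$. A body $S$ with the origin in its interior is *$\lambda$-contractive* for a set of matrices if $\Phi S\subset\lambda S$ for each $\Phi$ in the set. Vector inequalities are componentwise, and $H_i$ is the $i$-th row of $H$.

## II. Related Work

Polytopic tubes with fixed multipliers were developed in [3]. They were made adaptive in [4], with multipliers affine in the parameter, and in [1], [2], with multipliers recomputed by linear programming. Adaptive homothetic tubes, whose cross sections are only translated and scaled, appear in [5]–[7]. Other designs update the tube geometry online [8] or restrict the offsets to preserve its face structure [9]. The study closest to our question is [6], which compares the size and conservatism of particular adaptive schemes. We know of no published lower bound that ranges over all shapes and multiplier rules.

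Approximating a Euclidean ball within a factor $1/\lambda$ takes $\exp(\Omega(\lambda^2d))$ facets [10]. This classical bound does not apply to our plants, whose contractive sets already have few facets. We show that nestedness forces a bound of the same form.

Our proofs borrow several ideas. The linear selection of Lemma 3 is a version of the Steiner point [11]. Averaging derivatives to obtain a linear map, and then showing that this map must be large, goes back to [12], [13]. Theorem 1(i) adapts the Kadec–Snobar bound on projection constants [14]. Random polytopes were introduced as extremal examples by Gluskin [15]. In Lemma 4 we use the fact that a linear program has few support constraints, as in the scenario approach [16].

## III. Model, Objective, and Approach

### A. Model and assumptions

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad Fx_t+Gu_t\le\mathbf 1,$$
with unknown parameter $\theta^\star=(A,B)$. For a gain $K$, let $\Phi(\theta)=A+BK$. An *instance* satisfies the assumptions of [1], which we collect as follows.

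**Assumption 1.** The parameter $\theta^\star$ is interior to a known polytope $\Theta_0$, on which $\Phi(\theta)$ is stable. The noise is i.i.d., centered and isotropic. It is supported in a ball around the origin that lies in a known polytope $\mathcal W$. The constraint set is compact, with the origin in its interior.

The input is $u_t=Kx_t+v_0+\zeta_t$. The excitation $\zeta_t$ has a decreasing amplitude proportional to the radius of the noise ball. On its good event, the estimator of [1] returns decreasing polytopes $\Theta_t$ that contain $\theta^\star$ and shrink to it. We call any such sequence *consistent*.

A *shape* is a matrix $T\in\mathbb R^{m\times d}$, with rows $a_1^\top,\dots,a_m^\top$, such that $\{Tx\le\mathbf 1\}$ is a polytope with $m$ facets. In particular $m>d$. The tube cross sections are $X(\alpha)=\{x:Tx\le\alpha\}$. The constraints of the MPC problem at time $t$ are $Tx_t\le\alpha_0$ and
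$$H^{(j)}\alpha_k+TB^{(j)}v_k+\bar w_t\le\alpha_{k+1},\tag{1}$$
$$H_c\alpha_k+Gv_k+\bar\zeta_t\le\mathbf 1.\tag{2}$$
They are imposed for $k=0,\dots,N$ and all vertices $\theta^{(j)}$ of $\Theta_t$, with $v_N=0$ and $\alpha_{N+1}=\alpha_N$. The multipliers are nonnegative and satisfy $H^{(j)}T=T\Phi(\theta^{(j)})$ and $H_cT=F+GK$.

Write $\sigma_Y(T)=(\sigma_Y(a_k))_{k\le m}$, and call such a vector *tight*. Thus $\alpha$ is tight when each hyperplane $a_k^\top x=[\alpha]_k$ touches $X(\alpha)$. In (1), $\bar w_t=\sigma_{\bar{\mathcal W}_t}(T)$, where $\bar{\mathcal W}_t\supset\mathcal W$ covers the noise and the excitation. Both $\bar w_t$ and the input margin $\bar\zeta_t$ are nonincreasing.

In [1], the polytope $X(\mathbf 1)$ is contractive, and each row of each multiplier minimizes the sum of its entries. We call this the *LP rule*, and we keep it for $H_c$.

### B. Objective

A *rule* on a convex set $\mathcal A$ of matrices is a map $H:\mathcal A\to\mathbb R_+^{m\times m}$ with $H(\Phi)T=T\Phi$. It supplies $H^{(j)}=H(\Phi(\theta^{(j)}))$.

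The rule is **nested** if, for every tight $\alpha$ and every $\alpha^+$, the set $\{\Phi\in\mathcal A:H(\Phi)\alpha\le\alpha^+\}$ is convex. In words, an inequality checked at the vertices of a polytope also holds at the vertices of any smaller one. The proof of [1, Theorem 2] uses this property. We ask for it only at tight $\alpha$. Affine rules are nested.

The rule **certifies** a polytope $\mathcal A$ if some $\alpha>0$ satisfies $H(\Phi)\alpha<\alpha$ at all vertices of $\mathcal A$.

Certification is necessary for feasibility. Indeed, at a feasible point, $X(\alpha_N)$ is nonempty, compact, and invariant under a stable matrix, so it contains the origin. Hence $\alpha_N\ge0$, and (1) gives
$$\alpha_N\ge H^{(j)}\alpha_N+\bar w_t\ge\bar w_t>0.\tag{3}$$
Conversely, a small multiple of a certifying $\alpha$ gives a feasible constant tube when the noise set and the state are small.

We wish to estimate
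$$m^\star(\mathcal A)=\min\{m:\text{ a nested rule on a shape with }m\text{ rows certifies }\mathcal A\}.$$
This is also the least number of offset variables per prediction step.

### C. General approach

For a symmetric polytope $S$ with nonempty interior, define
$$\mathcal A_\lambda(S)=\operatorname{conv}\{\lambda yc^\top:\ y\in S,\ c\in S^\circ\}.$$
This is a full-dimensional polytope of matrices for which $S$ is $\lambda$-contractive. On the shape given by the facets of $S$, the LP rule satisfies $H(\Phi)\mathbf 1\le\lambda\mathbf 1$. Without nestedness, these facets therefore suffice for every $\lambda<1$.

From a nested rule we extract a map that is linear in the support values $\sigma_Y(T)$ and sends each body $Y\subset S$ to a point of $(4/\lambda)S$. We then construct bodies inside $2S$ whose support values imitate, on average, translations far outside $S$. A linear map built from few directions cannot tell the difference.

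## IV. Nested Multiplier Rules

### A. Nestedness and recursive feasibility

Fix a shape, and a rule defined on all matrices. We call the rule *recursively feasible* if feasibility at time $0$ implies feasibility at all times. This must hold for every instance in which $X(\mathbf 1)$ is contractive and for every consistent sequence. It is the guarantee sought in [1, Theorem 2(i)].

**Lemma 1.** *(i) Let $H$ be continuous and positively homogeneous. If $H$ is not nested, it is not recursively feasible. More precisely, there is an initially feasible instance in which, along every consistent sequence, the problem eventually becomes infeasible at every state.*

*(ii) Let $h:\mathbb R^d\to\mathbb R_+^m$ be positively homogeneous, with $T^\top h(c)=c$. Suppose that $h(\cdot)^\top\alpha$ is convex for every tight $\alpha$. Then the rule $H(\Phi)_i=h(\Phi^\top a_i)^\top$ is nested and recursively feasible.*

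*Proof.* (i) For some $i$ and some polytope $\mathcal W$, the function $f(\Phi)=H(\Phi)_i\bar w$ with $\bar w=\sigma_{\mathcal W}(T)$ is not convex. Translating $\mathcal W$ adds a linear function to $f$, and nonconvexity survives a small enlargement of $\mathcal W$. So we may assume $0\in\operatorname{int}\mathcal W$, which gives $f\ge0$.

A nonnegative homogeneous function is convex whenever $\{f\le1\}$ is convex. Hence there are matrices $\Phi_0,\Phi_1$, a point $\Phi_\star$ between them, and $\gamma>0$ with
$$f(\Phi_0)\le 1,\qquad f(\Phi_1)\le1,\qquad f(\Phi_\star)=1+3\gamma.$$
Put $\alpha=\bar w+\eta\,(\max_{j=0,1}H(\Phi_j)\bar w+\gamma\mathbf 1)$. For small $\eta>0$,
$$H(\eta\Phi_j)\alpha+\bar w=\bar w+\eta H(\Phi_j)\bar w+O(\eta^2)<\alpha,\tag{4}$$
and $X(\mathbf 1)$ is contractive for both $\eta\Phi_j$.

Take $K=0$ and the constraints $Tx\le\alpha+\eta\gamma\mathbf 1$, $|u|\le1$, with scalar $u$. Each $a_k$ is a vertex of $X(\mathbf 1)^\circ$, so its LP multiplier is the $k$-th unit vector. The state rows of (2) thus read $\alpha_k\le\alpha+\eta\gamma\mathbf 1$.

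Let $\Theta_0$ be the segment $[\eta\Phi_0,\eta\Phi_1]\times\{0\}$ plus a small box. Let $A=\eta\Phi_\star$, with $B$ small. If the box and the noise ball are small enough, (4) persists at the vertices of $\Theta_0$, with $\bar w_0$ as the additive term. Then $v_k=0$, $\alpha_k=\alpha$ is feasible at $x_0=0$.

By (3), a feasible point at time $t$ satisfies, at each vertex matrix $\Phi$,
$$\bar w_i+f(\Phi)\le[\alpha_N]_i\le\bar w_i+\eta(1+2\gamma).$$
As $\Theta_t$ shrinks, $f(\Phi)\to\eta(1+3\gamma)$, so this eventually fails.

(ii) For tight $\alpha$, each entry of $H(\Phi)\alpha$ is convex in $\Phi$, so $H$ is nested. Also $h(\cdot)^\top\alpha=\sigma_Y$ for some body $Y$. Therefore $H(\Phi)\alpha=\sigma_{\Phi Y}(T)$, and the left side of (1) is tight whenever $\alpha_k$ is.

Given a feasible point, replace each $\alpha_k$ by $\sigma_{X(\alpha_k)}(T)$, the largest tight vector below it. The left sides of (1) can only decrease and are now tight, so the point stays feasible. By convexity, (1) then holds at every $\theta\in\Theta_t$, including $\theta^\star$ and the vertices of $\Theta_{t+1}$. Hence $x_{t+1}\in X(\alpha_1)$, and the point shifted by one step is feasible at time $t+1$. $\square$

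### B. Two constructions

**Theorem 1.** *Suppose that a polytope $\mathcal A$ of matrices has a $\lambda$-contractive body, with $0<\lambda<1$.*

*(i) If $\lambda<1/\sqrt d$, then $m^\star(\mathcal A)\le d(d+1)$.*

*(ii) In all cases, $m^\star(\mathcal A)\le(6d/(1-\lambda))^{4d}$.*

*Both bounds are achieved by recursively feasible rules.*

*Proof.* Replacing the contractive body $S$ by $S\oplus(-S)$, we may assume that it is symmetric. It suffices to find $h$ as in Lemma 1(ii) with
$$h(c)^\top\sigma_S(T)\le\kappa\,\sigma_S(c),\qquad\kappa\lambda<1,\tag{5}$$
since then $H(\Phi)\sigma_S(T)\le\kappa\lambda\,\sigma_S(T)$ on $\mathcal A$. We use distinct unit vectors as rows. Dividing them afterwards by their support values on $S\oplus\delta\mathcal B$, for small $\delta>0$, makes each row a facet and makes $X(\mathbf 1)$ contractive.

By John's theorem [17], we may choose coordinates with $\mathcal B\subset S\subset\sqrt d\,\mathcal B$ and $\sum_k\mu_ku_ku_k^\top=I$. Here $\mu_k>0$, and the $u_k$ are at most $d(d+1)/2$ unit vectors with $\sigma_S(u_k)=1$. Note that $\sum_k\mu_k=d$.

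(i) Use the rows $\pm u_k$, with weights $\mu_k\max(\pm u_k^\top c,0)$. These weights are convex in $c$. Every tight vector has the form $Tx+\alpha'$ with $\alpha'\ge0$, so Lemma 1(ii) applies. By Cauchy–Schwarz,
$$\sum_k\mu_k|u_k^\top c|\le\sqrt d\,|c|\le\sqrt d\,\sigma_S(c).$$

(ii) Set $\varepsilon=1-\lambda$, $\tau=\varepsilon/(2d)$, and $\eta=\varepsilon\tau^2/(60d^2)$. Use an $\eta$-net of the sphere together with the vectors $\pm e_j$. This takes at most $(3/\eta)^d+2d\le(6d/\varepsilon)^{4d}$ rows.

Let $h^0(c)$ put weight $|c|$ on the net point nearest to $c/|c|$, and expand the remainder on the $\pm e_j$. For a body $Y$ of diameter $D$, the error $r_Y(c)=h^0(c)^\top\sigma_Y(T)-\sigma_Y(c)$ is invariant under translations of $Y$. Taking $0\in Y$ gives $|r_Y(c)|\le2\eta\sqrt d\,D|c|$.

Let $\nu$ put unit weight on each $\pm e_j$, so that $T^\top\nu=0$ and $\nu^\top\sigma_Y(T)\ge D$. With $g$ standard Gaussian, define
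$$h(c)=\mathbb E\,h^0(c+\tau|c|g)+12\eta\sqrt d\,\tau^{-2}|c|\,\nu .$$
Then $T^\top h(c)=c$. With $\Gamma$ a standard Gaussian matrix and $\psi(z)=\mathbb E\,r_Y(z+\tau g)$,
$$h(c)^\top\sigma_Y(T)=\mathbb E\,\sigma_Y((I+\tau\Gamma)c)+|c|\Big[\psi(c/|c|)+12\eta\sqrt d\,\tau^{-2}\nu^\top\sigma_Y(T)\Big].$$

The first term is convex. For the second, put $M=3\eta\sqrt d\,D$, and differentiate the Gaussian density. On the sphere, Cauchy–Schwarz bounds $\psi$ and its first two directional derivatives by $M$, $M/\tau$, and $\sqrt2M/\tau^2$. Along any great circle, therefore, $|\psi+\psi''|\le4M/\tau^2$. The constant in the bracket is at least $4M/\tau^2$. So the bracket plus its second derivative is nonnegative on every great circle, which is the criterion for its homogeneous extension to be convex [11].

For $Y=S$, we have $D\le2\sqrt d$ and $\nu^\top\sigma_S(T)\le2d^{3/2}$. Hence
$$h(c)^\top\sigma_S(T)\le\sigma_S(c)+(\tau d+30\eta d^2\tau^{-2})|c|\le(1+\varepsilon)\sigma_S(c).$$
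This proves (5). $\square$

## V. Analysis

We first extract a linear selection from a nested rule. We then build a polytope on which such selections need many directions. Finally, we treat the explicit family.

### A. From a rule to a linear selection

In this subsection, a nested rule on a shape $T$ with $m$ rows certifies $\mathcal A_\lambda(S)$, and $\kappa=1/\lambda$.

**Lemma 2.** *There is $h:S^\circ\to\mathbb R^m_+$ with $T^\top h(c)=c$ such that*
$$f_Y(c):=h(c)^\top\sigma_Y(T)$$
*is convex on $S^\circ$ for every body $Y$, and $f_S<\kappa$. Moreover $f_Y\ge\sigma_Y$, and $f_Y$ is monotone and Minkowski additive in $Y$.*

*Proof.* Let $\alpha$ be a certifying vector and $s=\sigma_S(T)$. Choose $i$ minimizing $\alpha_i/s_i$, and scale $\alpha$ so that $\alpha\ge s$ and $\alpha_i=s_i$. Then $H(\Phi)_is<s_i$ at the vertices of $\mathcal A_\lambda(S)$. Since $s$ is tight, nestedness extends this to all of $\mathcal A_\lambda(S)$.

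Choose $y\in S$ with $a_i^\top y=s_i$, and set
$$h(c)^\top=\frac{H(\lambda yc^\top)_i}{\lambda s_i}.$$
Then $T^\top h(c)=c$ and $f_S<\kappa$.

By nestedness, $f_{Y\oplus\{x\}}(c)=f_Y(c)+c^\top x$ has convex sublevel sets for every $x$. Given a segment, choose $x$ so that this function takes equal values at its endpoints. It follows that $f_Y$ lies below its chord, so $f_Y$ is convex. The remaining properties follow from $h\ge0$ and $T^\top h(c)=c$. $\square$

**Lemma 3.** *Suppose $S\subset R\mathcal B$. There are $z_1,\dots,z_m\in\mathbb R^d$ such that*

*(i) $\sum_kz_k^\top a_k=d$;*

*(ii) $L(Y):=\sum_k\sigma_Y(a_k)z_k\in4\kappa S$ for every body $Y\subset S$;*

*(iii) $\sum_k|z_k|\,\sigma_S(a_k)\le3\kappa R\sqrt{d\log(2m)}$.*

*Proof.* The vectors $\mathbf 1$ and $\mathbf 1+\delta e_k$ are tight for small $\delta>0$. So each $h_k$ is a difference of convex functions, and is continuous in the interior of $S^\circ$.

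Let $r=1/(2R)$, so that $r\mathcal B\subset\frac12S^\circ$. With $\omega$ uniform on the unit sphere, set
$$z_k=\frac dr\,\mathbb E[h_k(r\omega)\,\omega].$$
Part (i) follows from $\sum_kh_k(r\omega)a_k=r\omega$.

For (ii), the divergence theorem shows that $L(Y)=\frac dr\mathbb E[f_Y(r\omega)\omega]$ is the average of $\nabla f_Y$ over $r\mathcal B$. If $Y\subset S$, then $|f_Y|\le f_S<\kappa$. For almost every $c\in r\mathcal B$ and all $c'\in S^\circ$, convexity gives
$$\tfrac12c'^\top\nabla f_Y(c)\le f_Y(c+c'/2)-f_Y(c)\le2\kappa.$$
Hence these gradients, and their average, lie in $4\kappa S$.

For (iii), choose unit vectors $\hat z_k$ with $z_k=|z_k|\hat z_k$. Then
$$\sum_k|z_k|\sigma_S(a_k)=\frac dr\,\mathbb E\sum_kh_k(r\omega)\sigma_S(a_k)\,\hat z_k^\top\omega\le\frac{d\kappa}r\,\mathbb E\max_k|\hat z_k^\top\omega|.$$
Each $\hat z_k^\top\omega$ is sub-Gaussian with variance proxy $1/d$. The last expectation is therefore at most $\sqrt{2\log(2m)/d}$. $\square$

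### B. A polytope that hides large translations

The next lemma involves no tube shape. Its conclusion holds in all directions at once, so the shape may later be chosen with full knowledge of $S$.

**Lemma 4.** *There are absolute constants $c_0,C$ such that the following holds for all large $d$. Let*
$$n=d^7,\qquad R=(\log d)^{-1/2},\qquad\beta=\frac{R}{4c_0\sqrt d}.$$
*There are vectors $g_1,\dots,g_n$ for which $S=\{x:|g_j^\top x|\le1,\ j\le n\}$ lies in $R\mathcal B$, and bodies $Y_1,\dots,Y_n\subset2S$, such that*
$$\Big|\frac1n\sum_{i=1}^n\sigma_{Y_i}(a)\,g_i-\beta a\Big|\le C\,\frac{\sigma_S(a)}{\sqrt d}\qquad\text{for all }a\in\mathbb R^d.\tag{6}$$

*Proof.* Draw the $g_j$ independently from $\mathcal N(0,I)$. Put $q=d^4$ and $b=\beta d$. For $J\subset\{1,\dots,n\}$, let $S_J$ be obtained from $S$ by deleting the constraints indexed by $J$. Write $S_i=S_{\{i\}}$. We use standard net and concentration estimates [19].

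*Step 1: regularity.* With probability tending to one:

- (a) $|g_i^\top g_j-d\,\mathbb 1_{i=j}|\le c_0\sqrt{d\log d}$ for all $i,j$, and in particular $|g_i|\le2\sqrt d$;
- (b) $S_J\subset R\mathcal B$ whenever $|J|\le q$;
- (c) $\|\frac1n\sum_ig_ig_i^\top-I\|\le1/d$.

Property (a) follows from Bernstein's inequality and a union bound, for a large enough $c_0$. Property (c) follows from Markov's inequality, since the expected squared Frobenius norm is $d(d+1)/n$.

For (b), fix a unit vector $\omega$. For large $d$, we have $\mathbb P(|g_j^\top\omega|\ge2\sqrt{\log d})\ge d^{-5/2}$. By Chernoff's bound, more than $q$ indices satisfy this inequality, except with probability $\exp(-d^{9/2}/8)$. Take a union bound over a $1/(2\sqrt d)$-net of the sphere, of size at most $(1+4\sqrt d)^d$. Together with (a), this shows that every unit $\omega$ has more than $q$ indices with $|g_j^\top\omega|\ge\sqrt{\log d}$. Property (b) follows.

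*Step 2: the bodies.* By (a), $|g_j^\top(\beta g_i)|\le1/4$ for $j\ne i$, and $|g_i^\top(\beta g_i)-b|\le1/4$. Thus $4\beta g_i\in S_i$, and for large $d$,
$$\sigma_{S_i}(g_i)\ge4b-1\ge2b.\tag{7}$$
Define
$$Y_i=\beta g_i+\{x\in S_i:\ g_i^\top x=-b\}.$$
This set is nonempty by (7) and the symmetry of $S_i$. On it, $|g_j^\top x|\le5/4$ for $j\neq i$, and $|g_i^\top x|\le1/4$. Hence $Y_i\subset2S$.

The translation $\beta g_i$ will produce the term $\beta a$ in (6). It remains to show that the slices contribute little.

*Step 3: slicing in an independent direction.* For a symmetric polytope $P\subset R\mathcal B$, let
$$\phi_P(a,g)=\min_{|\xi|\le2}\Big\{\sigma_P\Big(a+\frac{\xi\,\sigma_P(a)}{b}\,g\Big)+\xi\,\sigma_P(a)\Big\}.$$
Set $\phi_P=0$ if $P\not\subset R\mathcal B$. For $P\subset R\mathcal B$ with $\sigma_P(g)\ge2b$, we claim that
$$\phi_P(a,g)=\max\{a^\top x:\ x\in P,\ g^\top x=-b\}.\tag{8}$$
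By duality, the right side equals $\min_{s\in\mathbb R}\{\sigma_P(a+sg)+sb\}$. The expression in braces equals $\sigma_P(a)$ at $s=0$, and is always at least $|s|b-\sigma_P(a)$. So we may restrict to $|s|\le2\sigma_P(a)/b$, which proves (8).

Since $R\le1$ and $R/b=4c_0/\sqrt d$, the definition gives three bounds:

- $|\phi_P(a,g)|\le2|a|$;
- $\phi_P$ is Lipschitz in $a$, with constant $3+8c_0|g|/\sqrt d$;
- $\phi_P$ is Lipschitz in $g$, with constant $8c_0\sigma_P(a)/\sqrt d$.

For a standard Gaussian $g$, integration by parts and the third bound give
$$\big|\mathbb E_g[\phi_P(a,g)g]\big|=\big|\mathbb E_g\nabla_g\phi_P(a,g)\big|\le\frac{8c_0\,\sigma_P(a)}{\sqrt d}.\tag{9}$$

*Step 4: uniform sampling error.* For $|J|=q$, let
$$Z_J=\sup_{|a|=1}\Big|\frac1q\sum_{i\in J}\phi_{S_J}(a,g_i)g_i-\mathbb E_g[\phi_{S_J}(a,g)g]\Big|.$$
Condition on $(g_j)_{j\notin J}$, which determines $S_J$. For fixed unit vectors $a$ and $\omega$, the variables $\phi_{S_J}(a,g_i)\,\omega^\top g_i$, $i\in J$, are i.i.d. They are bounded in absolute value by $2|\omega^\top g_i|$, and hence are sub-Gaussian with an absolute constant.

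Let $a$ range over a $d^{-2}$-net of the sphere and $\omega$ over a $1/2$-net. The expected maximal deviation is $O(\sqrt{d\log d/q})$. Passing to all $\omega$ costs a factor $2$. By the second bound of Step 3, passing to all $a$ adds $O(d^{-3/2})$ in expectation. Hence $\mathbb EZ_J=o(1/d)$.

Let $\bar Z$ be the average of $Z_J$ over all $q$-subsets $J$. By Markov's inequality, $\bar Z\le1/d$ with probability tending to one. Fix a realization with this property and with (a)–(c).

*Step 5: removing the dependence.* Fix any unit vector $a$. Choose a uniform $q$-subset $J$ and a uniform index $i\in J$. Then $i$ is uniform on $\{1,\dots,n\}$.

By (7) and (8), $\phi_{S_i}(a,g_i)$ is the value of a linear program in $d$ variables. This program has an optimal dual solution using at most $d$ indices $j\ne i$, which we select independently of $J$. Deleting constraints outside these indices leaves the value unchanged. Given $i$, the set $J$ meets these indices with probability at most $dq/n$.

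The same argument applies to the program defining $\sigma_S(a)$. Formula (8) also holds for $P=S_J$ and $g=g_i$, because $S_J\supset S_i$. So, with probability at least $1-2d^{-2}$,
$$\phi_{S_J}(a,g_i)=\phi_{S_i}(a,g_i)\qquad\text{and}\qquad\sigma_{S_J}(a)=\sigma_S(a).$$
On the remaining event we use $|\phi|\le2$, $|g_i|\le2\sqrt d$, and $\sigma_{S_J}(a)\le1$. Averaging over $(J,i)$ and applying (9), we get
$$\Big|\frac1n\sum_i\phi_{S_i}(a,g_i)g_i\Big|\le\frac{8c_0\,\sigma_S(a)}{\sqrt d}+\bar Z+O(d^{-3/2}).$$

Finally, $\sigma_{Y_i}(a)=\beta g_i^\top a+\phi_{S_i}(a,g_i)$. By (c), the left side of (6) is at most $8c_0\sigma_S(a)/\sqrt d+O(1/d)$. By (a), $\sigma_S(a)\ge1/(2\sqrt d)$, so the last term can be absorbed into the first. Homogeneity extends (6) to all $a$. $\square$

### C. The lower bound

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ with the following property. For every $d\ge d_0$, there is a symmetric polytope $S\subset\mathbb R^d$ with at most $2d^7$ facets such that*
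$$m^\star(\mathcal A_\lambda(S))\ge\exp(c\lambda^2d)\qquad\text{for all }\lambda\in(0,1).$$
*The same bound holds for the number of facets of any continuous, positively homogeneous, recursively feasible rule that certifies $\mathcal A_\lambda(S)$.*

*Proof.* Take $S$, $g_i$, and $Y_i$ from Lemma 4. Given a nested certifying rule with $m$ rows, take $z_k$ and $L$ from Lemma 3.

Since $Y_i\subset2S$, we have $L(Y_i)\in8\kappa S$, and so $g_i^\top L(Y_i)\le8\kappa$. Average over $i$, then use (6) and parts (i) and (iii) of Lemma 3:
$$\begin{aligned}8\kappa&\ge\sum_kz_k^\top\Big(\frac1n\sum_i\sigma_{Y_i}(a_k)g_i\Big)\\&\ge\beta d-\frac C{\sqrt d}\sum_k|z_k|\,\sigma_S(a_k)\\&\ge\frac{R\sqrt d}{4c_0}-3C\kappa R\sqrt{\log(2m)}.\end{aligned}$$
Since $m>d$, we have $1/R\le\sqrt{\log(2m)}$. Therefore
$$\lambda\sqrt d\le4c_0(8+3C)\sqrt{\log(2m)},$$
and $\log(2m)\le2\log m$ gives the bound. The last assertion follows from Lemma 1(i). $\square$

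For fixed $\lambda$, Theorem 1(ii) shows that the exponent is optimal up to a factor $O(\log d)$.

### D. An explicit family with an exact threshold

Now let $n=d+1$. Take the state space $E=\{x\in\mathbb R^n:\sum_ix_i=0\}$ and the polytope $S_E=E\cap[-1,1]^n$, which has $2d+2$ facets.

**Theorem 3.** *(i) If $\lambda\le1/2$, then $m^\star(\mathcal A_\lambda(S_E))\le2d+2$.*

*(ii) Let $p\ge4$ be an even divisor of $d+1$. If $p/(2p-2)\le\lambda<1$, then*
$$m^\star(\mathcal A_\lambda(S_E))\ge\frac1{2p}\exp\Big(\frac{d+1}{8p^3}\Big).$$

Since $p/(2p-2)\to1/2$, part (ii) covers every $\lambda\in(1/2,1)$ along an arithmetic progression of dimensions.

*Proof.* Write $S=S_E$.

(i) Use the rows $\pm e_i$. Represent a linear functional on $E$ by a vector $c\in E$, and give the row $\pm e_i$ the convex weight $\max(\pm c_i,0)$. By duality, $\sigma_S(c)=\min_s\|c-s\mathbf 1\|_1$. The projection $I-\mathbf 1\mathbf 1^\top/n$ has $\ell_1$ operator norm $2-2/n$. Hence $\|c\|_1\le(2-2/n)\sigma_S(c)$, and (5) holds.

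(ii) Suppose that a nested certifying rule has fewer rows than stated. Since $m\ge1$, this forces $n/p\ge2$. Take $f_Y$ from Lemma 2, and set $\eta=1/(2p)$. For each row, choose $x^k\in S$ with $a_k^\top x^k=\sigma_S(a_k)$.

Partition the coordinates uniformly at random into equal blocks $J_1,\dots,J_p$. By Hoeffding's inequality for sampling without replacement [18], the mean of $x^k$ on a given block exceeds $\eta$ in absolute value with probability at most $2\exp(-n/(8p^3))$. By a union bound, some partition makes all $mp$ block means at most $\eta$ in absolute value. Fix it.

Let $Y_l$ be the set of points of $S$ supported on $J_l$, and let $Y=Y_1\oplus\dots\oplus Y_p\subset S$. Subtracting the block means shows that $x^k\in(1+\eta)Y\oplus\eta S$. Hence
$$\sigma_Y(T)\ge\frac{1-\eta}{1+\eta}\,\sigma_S(T)\ge\Big(1-\frac1p\Big)\sigma_S(T),$$
and so $f_Y\ge(1-1/p)\sigma_S$ on $S^\circ$.

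Put $u_{il}=\frac12\big(f_{Y_l}(e_i)+f_{Y_l}(-e_i)\big)$. By additivity and monotonicity, $\sum_lu_{il}<\kappa$. If $i\in J_l$, then $u_{il}\ge\sigma_{Y_l}(e_i)=1$. Thus
$$\sum_{l:\,i\notin J_l}u_{il}<\kappa-1\qquad\text{for every }i.\tag{10}$$

Let $J$ be the union of a uniformly chosen half of the blocks. On $E$, the functional $c=\frac2n\sum_{i\in J}e_i$ also equals $\frac2n\sum_{i\notin J}(-e_i)$, and $\sigma_S(\pm c)=1$. To bound $f_{Y_l}(\pm c)$, apply convexity with the representation that does not involve $J_l$. Summing over $l$ gives
$$1-\frac1p\le\frac{f_Y(c)+f_Y(-c)}2\le\frac2n\sum u_{il},$$
where the sum runs over the pairs for which $i$ and $J_l$ lie on opposite sides of the split.

Two distinct blocks are separated with probability $p/(2p-2)$. Taking expectations and using (10), we obtain $1-1/p<\frac p{p-1}(\kappa-1)$. Hence
$$\kappa>1+(1-1/p)^2>2-2/p,$$
which contradicts $\lambda\ge p/(2p-2)$. $\square$

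**Remark 1.** The families $\mathcal A_\lambda(S)$ have many vertices, but this need not make the initial problem large. For even $n$, the vertices of $S_E$ are sign vectors, so each row of $T\Phi^{(j)}$ takes only $2d+2$ values. With $B$ known, the LP rule then gives $O(d^2)$ distinct tube inequalities per step.

**Remark 2.** The restriction to memoryless rules with free offsets is essential. For homothetic offsets $\alpha=Tx+s\mathbf 1$, $s\ge0$, the LP rule gives $H(\Phi)_i\alpha=a_i^\top\Phi x+s\,\sigma_{X(\mathbf 1)}(\Phi^\top a_i)$, which is convex in $\Phi$. Alternatively, one can write each new parameter vertex as a convex combination of the old ones and give it the same combination of their multipliers. Both designs preserve (1) using only the facets of $S$. Theorems 2 and 3 thus separate them exponentially from nested memoryless rules.

## VI. Numerical Example

We illustrate the role of nestedness in dimension three. Let $T$ have the rows $\pm e_1,\pm e_2,\pm e_3$ and $\pm a_4$, where $a_4=(2,2,2)$. The polytope $X(\mathbf 1)$ is simple, so the LP rule is unique, continuous, and homogeneous. Take
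$$\Phi(s)=0.4\,e_3\,(s,\,1-s,\,0),\qquad s\in[0,1],\qquad\mathcal W=[-1,1]^3.$$
Then $X(\mathbf 1)$ is $0.8$-contractive. Listing one entry for each pair of opposite rows, $\bar w=\sigma_{\mathcal W}(T)=(1,1,1,6)$.

| $s$ | LP expansion of $(s,1-s,0)$ | $H(\Phi(s))_3\,\bar w$ |
|---|---|---|
| $0$ | $e_2$ | $0.4$ |
| $1/2$ | $\frac14a_4+\frac12(-e_3)$ | $0.8$ |
| $1$ | $e_1$ | $0.4$ |

The LP rule is therefore not nested. Without excitation, $\alpha=(1,1,1.4,6.8)$ solves the terminal inequalities at both endpoints. At $s=1/2$, (3) forces $[\alpha_N]_3\ge1.8$. The constraint $|x_3|\le1.6$ can thus be certified for the whole interval, but not for its midpoint alone. By Lemma 1(i), Theorem 2(i) of [1] does not hold for all shapes.

## VII. Conclusions

We bounded the number of facets needed to make the feasibility argument of STT-MPC valid with memoryless multipliers. Quadratically many suffice when $\lambda<1/\sqrt d$. In the worst case, $\exp(c\lambda^2d)$ are necessary, even for plants whose non-adaptive tubes have polynomially many facets. For a hyperplane section of the cube, the transition occurs exactly at $\lambda=1/2$.

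Some gaps remain. The worst-case threshold is determined only up to a factor $\sqrt{\log d}$, and our bounds on $\log m^\star$ do not match when $d^{-1/2}\ll\lambda\ll1$. For rules that are not continuous and homogeneous, we assumed nestedness and did not derive it from recursive feasibility.
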